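# A dimension-free convergence exponent for averaging strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel black-box optimization, a function on $\mathbb R^d$ is evaluated at $\lambda$ random points and its minimizer is estimated from this single batch. Meunier, Legheraba, Chevaleyre and Teytaud proved that averaging the best points has squared error $O(\lambda^{-4/(d+2)})$ at a smooth nondegenerate minimum. We remove the dimension from this exponent. We construct rank-dependent weights, depending only on $\lambda$, with squared error $\lambda^{-1+o(1)}$ for every continuous subanalytic function with a unique minimizer. The minimum may be nonsmooth, degenerate, asymmetric or on the boundary. For $d\ge3$, no weights achieve an exponent above $1$ on this class, and nonnegative weights achieve none above $2/d$. For functions of finite regularity, explicit weights extend the earlier bound to arbitrary homogeneous leading terms and improve it beyond three derivatives. On that class the rate is minimax among all parallel algorithms when $d\geq 3$.

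## 1 Introduction

When all evaluations of a function $f$ have to be launched at once, as often happens in hyperparameter tuning, the minimizer $x^\star$ must be estimated from one sample $X_1,\dots,X_\lambda$. Order the sample so that $f(X_{(1)})\le\dots\le f(X_{(\lambda)})$. Random search returns $X_{(1)}$. Evolution strategies use instead the mean $\bar X_{(\mu)}$ of the $\mu$ best points or, more generally, a sum $\sum_i w_iX_{(i)}$ with weights fixed in advance.

Meunier, Legheraba, Chevaleyre and Teytaud [8] analyzed $\bar X_{(\mu)}$ for uniform sampling in a ball. They assume that $f$ is continuous, with a unique interior minimizer, and that
$$f(x)=(x-x^\star)^T\mathbf H(x-x^\star)+O(\|x-x^\star\|^\alpha),\qquad \mathbf H\succ0,\quad\alpha>2. \tag{Q}$$
Their main theorem bounds the regret by $O(\lambda^{-2(\alpha-1)/(d+2(\alpha-2))})$ for a suitable $\mu$. A smooth function with a nonzero cubic term has $\alpha=3$, so the bound is $\lambda^{-4/(d+2)}$ even for polynomials. They ask whether their rate is optimal, and whether rank-dependent weights or more smoothness can improve it.

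We answer these questions. Our main result is that one sequence of weights achieves $\lambda^{-1+o(1)}$, in every dimension, on all continuous subanalytic functions with a unique minimizer. The table compares bounds on the mean squared distance to $x^\star$ for $d\ge3$. Under (Q), that distance squared and the regret have the same order.

| Objective | Bound of [8] | This paper |
|---|---|---|
| Condition (Q), with $\beta=\alpha-2$ | $\lambda^{-\frac{2+2\beta}{d+2\beta}}$ | same bound, optimal over all weights |
| Any homogeneous leading term, expansion of order $\beta$ | not covered | $\lambda^{-\frac{2+2\beta}{d+2\beta}}$, optimal over all parallel algorithms |
| $C^s$ with $s\ge4$, positive definite Hessian | $\lambda^{-\frac4{d+2}}$ | $\lambda^{-\frac{2s-2}{d+2s-4}}$ |
| Analytic, positive definite Hessian | $\lambda^{-\frac4{d+2}}$ | $\lambda^{-1+o(1)}$ |
| Any subanalytic function | not covered | $\lambda^{-1+o(1)}$, exponent optimal over all weights |

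### 1.1 Related work

#### 1.1.1 Improving on the best sample

The rate $\lambda^{-1}$ was proved for the sphere function in [7]. It persists under (Q) when the sublevel sets are symmetric [8]. More recently, Dragomir, Portier and Priser [5] studied softmin weights, which depend on the values of $f$. For $C^4$ functions with a positive definite Hessian they also obtain $\lambda^{-4/(d+2)}$. We know of no better exponent for averaging at a general smooth minimum.

Methods that fit a model to the function values, such as [13], can beat every averaging strategy on sufficiently smooth functions. Our estimators use only ranks and need no smoothness.

#### 1.1.2 Negative weights

Negative recombination weights appear in Arnold's analysis of evolution strategies [1]. We use them to cancel bias, following Richardson's extrapolation principle [12]. The closest precedent is in nearest-neighbor classification. Samworth [15] showed that signed weights exploit higher smoothness, and Okuno and Shimodaira [10] obtained such weights by extrapolating $k$-neighbor averages to $k=0$. Theorem 1 carries this idea over to optimization. Theorem 2 needs a different construction, because the bias then has unknown exponents and logarithmic factors.

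#### 1.1.3 Sublevel sets of subanalytic functions

Comte, Lion and Rolin [4] described how volumes of subanalytic sets depend on parameters, and Cluckers and Miller [3] extended their result. We combine this description with the Remez inequality [11]. The resulting Lemma 4 is in the spirit of the Turán–Nazarov inequalities for exponential sums [9].

### 1.2 Outline

Section 2 introduces the function classes and Section 3 proves four technical lemmas. Section 4 gives lower bounds. Section 5 proves the two convergence theorems, and Section 6 extends the results to transformed objectives and Gaussian sampling.

## 2 Beyond locally quadratic functions

Let $B(x,t)$ denote the closed Euclidean ball and let $\nu$ be the uniform law on $B(0,r)\subset\mathbb R^d$. Throughout, $f:B(0,r)\to\mathbb R$ is continuous and has a unique minimizer $x^\star$, with $f(x^\star)=0$. We write $S_h=\{f\le h\}$. The samples $X_1,\dots,X_\lambda$ are independent with law $\nu$, and ties are broken at random. Constants $c,C>0$ may change from line to line. They never depend on $\lambda$, $\mu$ or the weights.

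**Definition 1.** An *averaging strategy* is an estimator $\hat X=\sum_{i=1}^\lambda w_iX_{(i)}$ with deterministic real weights summing to $1$. Its *risk* is $\mathcal R_f(\hat X)=\mathbb E\|\hat X-x^\star\|^2$.

A combination $\sum_\mu\gamma_\mu\bar X_{(\mu)}$ with $\sum_\mu\gamma_\mu=1$ is an averaging strategy. Its weights are $w_i=\sum_{\mu\ge i}\gamma_\mu/\mu$, so $\sum|w_i|\le\sum|\gamma_\mu|$.

We work under either of two assumptions.

**Assumption 1 (expansion of order $\beta>0$).** We have $\|x^\star\|<r$. There are $p>0$ and bounded measurable functions $g_j$ on the unit sphere, with $\inf g_0>0$, such that, uniformly over unit vectors $\theta$,
$$f(x^\star+t\theta)=t^p\Big(\sum_{0\le j<\beta}g_j(\theta)\,t^j+O(t^\beta)\Big)\qquad(t\downarrow0).$$

**Assumption 2.** For some $\epsilon>0$, the restriction of $f$ to $B(0,r)\cap B(x^\star,\epsilon)$ is subanalytic.

Here *subanalytic* means globally subanalytic, that is, definable in the real field with restricted analytic functions (see [3, §1.1]).

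**Remark 1 (Which functions satisfy Assumption 1?).** Condition (Q) is the case $p=2$, $\beta=\alpha-2$, $g_0(\theta)=\theta^T\mathbf H\theta$ and $g_j=0$ for $j\ge1$. A $C^s$ function with $s\ge 3$ and a positive definite Hessian at an interior minimum has $\beta=s-2$. A piecewise affine function with an interior minimum satisfies the assumption for every $\beta$.

**Remark 2 (Which functions satisfy Assumption 2?).** All semialgebraic functions do, and so do all functions analytic near $x^\star$. The class is closed under sums, products, maxima, minima, rational powers and composition. It contains the Rastrigin and Ackley functions, the perturbed sphere of [8], and functions computed by ReLU networks. It also contains $x_1^2x_2^2+x_1^6+x_2^6$, whose sublevel sets are nonconvex and have area of order $h^{1/2}\log(1/h)$.

**Remark 3 (From risk to regret).** The projection $\Pi$ onto $B(0,r)$ does not increase the distance to $x^\star$. If $f\le L\|\cdot-x^\star\|^2$, as under (Q), then $\mathbb Ef(\Pi\hat X)\le L\,\mathcal R_f(\hat X)$. If $f$ is $L$-Lipschitz, the regret is at most $L\,\mathcal R_f(\hat X)^{1/2}$.

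To handle ranks, take independent uniform marks $\zeta_i\in[0,1]$ and set
$$U_i=\nu\big(f<f(X_i)\big)+\zeta_i\,\nu\big(f=f(X_i)\big).$$
The $U_i$ are independent and uniform on $[0,1]$ (see [14]). Sorting them sorts the sample by $f$, with random tie-breaking. We write $(X,U)$ for a generic pair.

**Definition 2.** The *centroid path* is $\bar x(u)=\mathbb E[X\mid U\le u]$, for $0<u\le1$.

If $u=\nu(S_h)$, the events $\{U\le u\}$ and $\{X\in S_h\}$ agree almost surely. In that case $\bar x(u)$ is the centroid of $S_h$.

## 3 Technical lemmas

The first lemma shows that $\bar X_{(\mu)}$ is close to $\bar x(\mu/\lambda)$. This reduces the problem to extrapolating the centroid path to $u=0$.

**Lemma 1.** *Suppose that $\|X-x^\star\|\le AU^\tau$ almost surely, for some $\tau\in[0,1]$. Then, for $1\le\mu\le\lambda$,*
$$\mathbb E\|\bar X_{(\mu)}-\bar x(\mu/\lambda)\|^2\le\frac{22A^2}{\mu}\Big(\frac\mu\lambda\Big)^{2\tau}.$$
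*The hypothesis always holds with $A=2r$ and $\tau=0$.*

*Proof.* Let $u=\mu/\lambda$, $Y_i=X_i-x^\star$ and $n=\#\{i:U_i\le u\}$. Put
$$Z=\sum_iY_i\mathbf 1_{U_i\le u}=\sum_{i\le n}Y_{(i)}.$$
Since $\mathbb EZ=\mu(\bar x(u)-x^\star)$,
$$\mu\big(\bar X_{(\mu)}-\bar x(u)\big)=(Z-\mathbb EZ)+\Big(\sum_{i\le\mu}Y_{(i)}-\sum_{i\le n}Y_{(i)}\Big).$$
By independence, the first term has second moment at most $A^2\mu u^{2\tau}$. The second term has norm at most $A|n-\mu|W^\tau$, where $W=\max(u,U_{(\mu)})$. The binomial and beta moment formulas give
$$\mathbb E(n-\mu)^4\le\mu+3\mu^2\le4\mu^2,\qquad \mathbb EW^4\le u^4+\prod_{j=0}^3\frac{\mu+j}{\lambda+1+j}\le25u^4.$$
By the Cauchy–Schwarz and Jensen inequalities, the second term has second moment at most $10A^2\mu u^{2\tau}$. We conclude with $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. ∎

The next two lemmas describe the centroid path under each assumption.

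**Lemma 2.** *Under Assumption 1, $\|X-x^\star\|\le CU^{1/d}$ almost surely. Moreover, there are vectors $b_j$ such that*
$$\Big\|\bar x(u)-x^\star-\sum_{j=1}^{\lceil\beta\rceil}b_ju^{j/d}\Big\|\le Cu^{(1+\beta)/d}\qquad(0<u\le1).$$

*Proof.* The expansion near $x^\star$, and compactness away from it, give $0<l\le L$ with
$$l\|x-x^\star\|^p\le f(x)\le L\|x-x^\star\|^p. \tag{1}$$
Hence $U$ is at least the $\nu$-measure of the open ball around $x^\star$ of radius $(l/L)^{1/p}\|X-x^\star\|$. This proves the first claim.

For small positive quantities $s$ and $t$, say that $s$ *expands in* $t$ if $s=Q(t)+O(t^{1+\beta})$ for a polynomial $Q$ of degree at most $\lceil\beta\rceil$ with $Q(0)=0$ and $Q'(0)>0$. This relation is symmetric. Indeed, $Q$ has an analytic inverse near $0$, so $t=Q^{-1}(s)+O(s^{1+\beta})$, and we truncate the Taylor series of $Q^{-1}$. The inversion is uniform over polynomials with bounded coefficients and with $Q'(0)$ bounded away from zero.

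By Assumption 1, $f(x^\star+t\theta)^{1/p}$ expands in $t$, uniformly in $\theta$. So there are polynomials $Q_\theta$ such that
$$|t-Q_\theta(s)|\le Cs^{1+\beta}\qquad\text{whenever }s=f(x^\star+t\theta)^{1/p}\text{ is small}.$$
Their coefficients are bounded and measurable in $\theta$, with $Q_\theta(0)=0$ and $\inf_\theta Q_\theta'(0)>0$. The functions $Q_\theta(s)\pm Cs^{1+\beta}$ increase near $0$. For small $s$, in polar coordinates around $x^\star$, we therefore have
$$\{t<Q_\theta(s)-Cs^{1+\beta}\}\subset\{f<s^p\}\subset\{f\le s^p\}\subset\{t\le Q_\theta(s)+Cs^{1+\beta}\}.$$

Given a small $u$, choose $s$ with $\nu(f<s^p)\le u\le\nu(f\le s^p)$. Almost surely, the event $\{U\le u\}$ lies between $\{f(X)<s^p\}$ and $\{f(X)\le s^p\}$. With $\omega=\operatorname{vol}B(0,r)$, integration gives
$$u=\frac1{d\,\omega}\int Q_\theta(s)^d\,d\theta+O(s^{d+\beta}),$$
$$u\,(\bar x(u)-x^\star)=\frac1{(d+1)\,\omega}\int\theta\,Q_\theta(s)^{d+1}\,d\theta+O(s^{d+1+\beta}).$$
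The first identity shows that $u^{1/d}$ expands in $s$, so $s$ expands in $u^{1/d}$. The quotient of the two shows that $\bar x(u)-x^\star$ is a polynomial in $s$ without constant term, up to $O(s^{1+\beta})$. Substitution proves the claim for small $u$. For the other values of $u$, enlarge $C$. ∎

Under Assumption 2 we use two published facts.

* **(F1)** If $\varphi(h,x)$ is subanalytic and integrable in $x$ for each $h$, then $\int\varphi(h,x)\,dx$ is a finite sum of finite products of subanalytic functions of $h$ and logarithms of positive subanalytic functions of $h$ ([4]; [3, Theorem 1.3]).
* **(F2)** For small $h>0$, a subanalytic function of one variable equals a convergent Puiseux series $\sum_{j\ge j_0}a_jh^{j/q}$, with integers $j_0$ and $q\ge1$ (see [2, 6]).

**Lemma 3.** *Under Assumption 2, there are an integer $a\ge1$, a real $\kappa$, and a $\mathbb C^d$-valued function $\Phi$, holomorphic near $0\in\mathbb C^3$ with $\Phi(\cdot,\cdot,0)=0$, such that for large $t$*
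$$\bar x(e^{-t})=x^\star+\Phi\Big(\frac1t,\ \frac{\log t}t,\ t^\kappa e^{-t/a}\Big).$$

*Proof.* For small $h$, the set $S_h$ lies in the region where $f$ is subanalytic. Apply (F1) to $\mathbf 1_{S_h}(x)$ and $(x-x^\star)\mathbf 1_{S_h}(x)$, and then (F2) to every subanalytic function that appears. Let $q$ be a common denominator and write $h=e^{-qs}$. The logarithm of a positive Puiseux series is a multiple of $s$ plus a convergent power series in $e^{-s}$. Thus, for large $s$,
$$V(s):=\nu(S_h)=\sum_{j\ge j_0}e^{-js}P_j(s),\qquad M(s):=\int_{S_h}(x-x^\star)\,d\nu=\sum_{j\ge j_0}e^{-js}Q_j(s).$$
Here $P_j$ and $Q_j$ are polynomials of degree at most some fixed $K$, with coefficients $O(C^j)$.

Let $P_a$ be the first nonzero $P_j$, with leading term $\pi_0s^n$. Since $V$ is positive and tends to $0$, we have $a\ge1$ and $\pi_0>0$. The radius $\max_{x\in S_h}\|x-x^\star\|$ is subanalytic in $h$ and tends to $0$. By (F2), it is bounded by a positive power of $h$. So $\|M\|/V$ decays exponentially in $s$, which forces $Q_j=0$ for $j\le a$.

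We now solve $V(s)=e^{-t}$. Put
$$s=\frac{t+n\log t}a+\delta,\qquad y_1=\frac1t,\qquad y_2=\frac{\log t}t,\qquad z=t^{K-n/a}e^{-t/a}.$$
Then $e^{t-as}=t^{-n}e^{-a\delta}$ and $e^{-s}=z\,t^{-K}e^{-\delta}$. Therefore
$$e^tV(s)=\sum_{j\ge0}e^{-(a+j)\delta}\,z^j\,t^{-n-jK}P_{a+j}(s). \tag{2}$$
Each monomial $s^i$ of $P_{a+j}$ has $i\le\min(K,n+jK)$, and
$$t^{-n-jK}s^i=y_1^{\,n+jK-i}\Big(\frac{1+ny_2}a+\delta y_1\Big)^i.$$
For complex $|y_1|,|y_2|\le1$ and bounded $\delta$, the $j$th term of (2) is thus at most $C^{j+1}|z|^j$ in modulus. Hence (2) defines a function $G(y_1,y_2,z,\delta)$ that is holomorphic for small $z$ and real at real arguments. It satisfies
$$G(0,0,0,\delta)=\pi_0a^{-n}e^{-a\delta}.$$
This equals $1$ at some real $\delta_0$, where its derivative is $-a\ne0$. The analytic implicit function theorem gives a solution $\delta(y_1,y_2,z)$ of $G=1$, holomorphic near the origin and real at real arguments.

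For large $t$, the corresponding sublevel set has measure $e^{-t}$, so $\bar x(e^{-t})-x^\star=e^tM(s)$. This is the series (2) with $Q_{a+j}$ in place of $P_{a+j}$. It is holomorphic for the same reason, and it vanishes at $z=0$ because $Q_a=0$. Substituting $\delta(y_1,y_2,z)$ defines $\Phi$, with $\kappa=K-n/a$. ∎

The integer $a$ is unknown, so we will cancel many candidate exponents at once. The last lemma does this with coefficients of bounded total size.

**Lemma 4.** *Let $k\ge48$ be an integer and $T=(\log\lambda)/k$. Suppose that $N=\lfloor T/k^{10}\rfloor\ge1$. Define*
$$\mathcal M=\{\mu\in\mathbb N:\lambda^{1-2/k}\le\mu\le\lambda^{1-1/k}\},\qquad D=\{j/a:\ j,a\in\mathbb N,\ 1\le a\le k,\ 1\le j\le k^2\}.$$
*There are reals $(\gamma_\mu)_{\mu\in\mathcal M}$ such that, for all $b\in D$ and $0\le i\le N$,*
$$\sum_\mu\gamma_\mu=1,\qquad\sum_\mu|\gamma_\mu|\le2,\qquad\sum_\mu\gamma_\mu\Big(\frac\mu\lambda\Big)^b\Big(\log\log\frac\lambda\mu\Big)^i=0. \tag{3}$$

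*Proof.* Let $t_\mu=\log(\lambda/\mu)$, so that $\mu\in\mathcal M$ exactly when $t_\mu\in[T,2T]$. Consider
$$F(t)=\sum_{b\in D\cup\{0\}}e^{-bt}\,p_b\big(\log(t/T)\big),$$
where $p_0$ is a real constant and the other $p_b$ are real polynomials of degree at most $N$. We claim that
$$|p_0|\le2\max_{\mu\in\mathcal M}|F(t_\mu)|. \tag{4}$$
Given (4), the map $(F(t_\mu))_\mu\mapsto p_0$ is a well-defined linear form of norm at most $2$ on a subspace of $\ell^\infty(\mathcal M)$. By the Hahn–Banach theorem, it is represented by a vector $\gamma$ with $\|\gamma\|_1\le2$. Testing on $F=1$ and on $F=e^{-bt}(\log t)^i$ gives (3).

To prove (4), we find a point $t_\mu$ at which one term of $F$ dominates the others. Assume $p_0\ne0$ and discard the zero polynomials. Let $m_b=\max_{[0,\log2]}|p_b|$ and $E_b(t)=m_be^{-bt}$. Call $t\in[T,2T]$ *bad* if one of the following holds:

1. $|p_b(\log(t/T))|\le k^{-4N}m_b$ for some $b$;
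2. $k^{-8N}\le E_b(t)/E_{b'}(t)\le k^{8N}$ for some $b\ne b'$.

The Remez inequality [11] states that
$$\max_I|p|\le(4|I|/|J|)^N\sup_J|p|$$
for a real polynomial $p$ of degree at most $N$ and a subset $J$ of positive measure of an interval $I$. For each $b$, condition 1 therefore holds on a set of measure at most $4k^{-4}$ in the variable $\log(t/T)$, hence at most $8Tk^{-4}$ in $t$. This set is a union of at most $2N$ intervals, and it is empty for $b=0$.

Distinct elements of $D\cup\{0\}$ differ by at least $k^{-2}$. For each pair, condition 2 thus holds on an interval of length at most $16Nk^2\log k$.

Since $|D|\le k^3$, there are at most $k^6$ pairs. The bad set has measure at most
$$8T/k+16Nk^8\log k\le24T/k\le T/2.$$
Its complement in $[T,2T]$ has at most $2Nk^3+k^6+1\le3Nk^6$ components. One of them has length at least $T/(6Nk^6)\ge k^4/6>1$. Consecutive points $t_\mu$ are at most $\log2$ apart, so some $t_\mu\in[T,2T]$ is not bad.

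At this point, let $b^*$ maximize $E_b$, and let $H$ be the modulus of the corresponding term of $F$. For every $b\ne b^*$,
$$H>k^{-4N}E_{b^*}>k^{4N}E_b\ge2k^3E_b.$$
There are at most $k^3$ other terms, so $|F(t_\mu)|\ge H/2$. Finally, $H\ge|p_0|$: this is an equality if $b^*=0$, and otherwise it follows from the display with $b=0$. This proves (4). ∎

## 4 Lower bounds

In this section $d\ge3$ and, by scaling, $r=1$. Fix a unit vector $\mathbf e$. Fix also a $C^1$ function $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le3$.

Our first test functions have balls as sublevel sets. Let $\phi:[0,1]\to\mathbb R$ be $C^1$, with $\phi(1)=0$ and $|\phi'|\le\frac12$. For $x\in B(0,1)$, the function $t\mapsto t-\|x-\phi(t)\mathbf e\|$ increases with slope at least $\frac12$. It has a unique zero $t(x)\in[0,1]$, which is Lipschitz in $x$. Set $f_\phi(x)=t(x)^2$. Then $S_{t^2}=B(\phi(t)\mathbf e,t)$, the minimizer is $x^\star=\phi(0)\mathbf e$, and
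$$\big|t(x)-\|x-x^\star\|\big|\le|\phi(t(x))-\phi(0)|\le t(x)/2. \tag{5}$$
In particular, if $\beta>0$ and $\phi(t)-\phi(0)=O(t^{1+\beta})$, then $f_\phi$ satisfies (Q) with $\mathbf H=I$ and $\alpha=2+\beta$.

**Lemma 5.** *Let $t_i=U_{(i)}^{1/d}$ and $\psi(t)=\phi(t)+t\phi'(t)/d$. For an averaging strategy and $0<\rho\le1$, put $A(\rho)=\sum_i|w_i|\,\mathbb P(t_i\le\rho)$. Then*
$$\mathcal R_{f_\phi}(\hat X)\ge\Big(\sum_iw_i\,\mathbb E\psi(t_i)-\phi(0)\Big)^2+\frac{A(\rho)^2}{6\lambda\rho^{d-2}}.$$

*Proof.* Here $U=t(X)^d$. The change of variables $x=\phi(t)\mathbf e+t\theta$ has Jacobian $t^{d-1}(1+\phi'(t)\,\theta\cdot\mathbf e)$. Given $t(X)=t$, the point $X$ therefore has mean $\psi(t)\mathbf e$ and total variance $t^2(1-\phi'(t)^2/d^2)\ge t^2/2$.

Given all the $t(X_i)$, the samples remain independent. So the risk is at least the squared bias in the statement plus $\frac12\sum_iw_i^2\,\mathbb Et_i^2$. By the Cauchy–Schwarz inequality,
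$$A(\rho)^2\le\Big(\sum_iw_i^2\,\mathbb Et_i^2\Big)\ \mathbb E\sum_it_i^{-2}\mathbf 1_{t_i\le\rho}.$$
The last expectation equals $\frac d{d-2}\lambda\rho^{d-2}\le3\lambda\rho^{d-2}$. ∎

### 4.1 Nonnegative weights

**Proposition 1.** *Let $\beta\ge0$ and $\phi(t)=(t^{1+\beta}-1)/(2+2\beta)$. Every averaging strategy with nonnegative weights satisfies*
$$\mathcal R_{f_\phi}(\hat X)\ge c\,\lambda^{-\frac{2+2\beta}{d+2\beta}}.$$

*Proof.* Take $\rho=\lambda^{-1/(d+2\beta)}$, so that $1/(\lambda\rho^{d-2})=\rho^{2+2\beta}$. If $A(\rho)\ge\frac14$, the second term in Lemma 5 suffices. Otherwise $\sum_iw_i\,\mathbb P(t_i>\rho)\ge\frac34$. Since $\psi(t)-\phi(0)\ge t^{1+\beta}/(2+2\beta)$, the bias is then at least $c\rho^{1+\beta}$. ∎

By (5), the same bound holds for the regret. Taking $\beta=\alpha-2$ shows that the rate of [8] is sharp for $\bar X_{(\mu)}$, however $\mu$ is chosen. Two cases will serve for comparison.

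* For $\beta=1$, the function solves $f=\|x-x^\star-f\mathbf e/4\|^2$. It is semialgebraic, and analytic by the implicit function theorem. Nonnegative weights cannot beat $\lambda^{-4/(d+2)}$ on it.
* For $\beta=0$, it is the squared gauge of an off-center ball. It is convex, semialgebraic and positively homogeneous about $x^\star$. Nonnegative weights cannot beat the random search rate $\lambda^{-2/d}$ on it.

### 4.2 Arbitrary weights

**Proposition 2.** *Let $\hat X$ be any averaging strategy.*

1. *For $f(x)=\|x\|^2$, we have $\mathcal R_f(\hat X)\ge1/(6\lambda)$.*
2. *For every $\beta>0$ and every $\lambda$, there is an $f$ with $\big|f(x)-\|x-x^\star\|^2\big|\le C_\beta\|x-x^\star\|^{2+\beta}$ and $\mathcal R_f(\hat X)\ge c\,\lambda^{-\frac{2+2\beta}{d+2\beta}}$.*

*Proof.* For the first claim, apply Lemma 5 with $\phi=0$ and $\rho=1$, noting that $A(1)\ge1$.

For the second, let $\rho=\lambda^{-1/(d+2\beta)}$, $\delta=\rho^{1+\beta}/6$ and $\phi(t)=\delta\chi(t/\rho)$. Then $|\phi'|\le\frac12$ and $|\phi(t)-\phi(0)|\le(2t)^{1+\beta}$, so (5) gives the stated bound on $f_\phi$. If $A(\rho)\ge\frac14$, we conclude as before. Otherwise, since $|\psi(t)|\le2\delta\mathbf 1_{t\le\rho}$ and $\phi(0)=\delta$, the bias is at least $\delta/2$. ∎

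Thus no choice of weights improves the worst-case exponent under (Q) alone. A faster rate has to use the structure of the remainder.

### 4.3 Arbitrary parallel algorithms

Let $\mathcal F_\beta$ be the class of continuous $f$ for which there are $x^\star\in B(0,\frac12)$ and a continuous $g$ on the unit sphere, with values in $[1,3]$, such that
$$|f(x^\star+t\theta)-g(\theta)t^2|\le\tfrac12t^2\min(1,t^\beta)$$
throughout the domain. These functions satisfy Assumption 1 and (1) with uniform constants.

**Proposition 3.** *Let $\beta>0$. Suppose that an algorithm chooses $\lambda$ points in advance, possibly at random, observes the exact values of $f$ there, and returns any estimate $\hat x$. Then*
$$\sup_{f\in\mathcal F_\beta}\mathbb E\|\hat x-x^\star\|^2\ge c\,\lambda^{-\frac{2+2\beta}{d+2\beta}},$$
*where $c>0$ depends only on $d$ and $\beta$.*

*Proof.* We use Le Cam's method [16, Chapter 2], with a random profile $g$ playing the role of noise.

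*Two hypotheses.* Let $\rho=\lambda^{-1/(d+2\beta)}$ and $\delta=\epsilon\rho^{1+\beta}$, for a small $\epsilon=\epsilon(d,\beta)$. Draw $Z_0$ uniformly in $B(0,\frac14)$ and put $Z_1=Z_0+\delta\mathbf e$. Writing $t=\|x-Z_1\|$, define
$$q_0(x)=\|x-Z_0\|,\qquad q_1(x)=\chi(t/\rho)\,t+\big(1-\chi(t/\rho)\big)\,q_0(x).$$
Then $|q_1-t|\le\delta\mathbf 1_{t\ge\rho/2}$ and $|q_1-q_0|\le\delta\mathbf 1_{t\le\rho}$. For $j\in\{0,1\}$, set
$$f_j(x)=q_j(x)^2\,g\Big(\frac{x-Z_j}{\|x-Z_j\|}\Big),\qquad f_j(Z_j)=0.$$
When $t\ge\rho/2$, we have $\delta/t\le2^{1+\beta}\epsilon\min(1,t^\beta)$. For small $\epsilon$ and any continuous $g$ with values in $[1,3]$, it follows that $f_j\in\mathcal F_\beta$, with minimizer $Z_j$.

*A random profile.* Given $\eta>0$, choose finitely many disjoint compact cells on the sphere, of diameter at most $\eta$, that cover all but a set of measure $\eta$. On each cell let $g=e^\xi$, where the variables $\xi$ are independent with density $2\sin^2(\pi y)$ on $[0,1]$. Extend $g$ continuously by a partition of unity.

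Discard repeated queries and call the remaining ones $x_i$. Their directions from $Z_j$ have absolutely continuous laws and are almost surely distinct. For small enough $\eta$, they therefore fall in distinct cells with probability at least $\frac78$. Consider the joint law of the algorithm's random seed, $Z_0$ and the observations. Under hypothesis $j$, it is within total variation $\frac18$ of the ideal model
$$\log f_j(x_i)=2\log q_j(x_i)+\xi_i,$$
in which the $\xi_i$ are independent.

*Distance between the ideal models.* The square root of the density of $\xi$ has a derivative of $L^2$ norm $\pi$. A shift by $\Delta$ therefore has squared Hellinger distance at most $\min(2,\pi^2\Delta^2)$.

Consider a query at distance $t$ from $Z_1$. Its shift $\Delta=2\log(q_1/q_0)$ vanishes if $t>\rho$, and $|\Delta|\le4\delta/t$ if $t\ge2\delta$. In all cases, the query contributes at most $C\delta^2t^{-2}\mathbf 1_{t\le\rho}$. Squared Hellinger distance is subadditive over products. Summing over the queries and averaging over $Z_0$, we get at most
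$$C\lambda\delta^2\rho^{d-2}=C\epsilon^2.$$
Total variation is bounded by Hellinger distance. For small $\epsilon$, the ideal models are thus within total variation $\frac14$, and the true models are within $\frac12$.

Even when $Z_0$ is revealed, any test between the hypotheses then has average error at least $\frac14$. Apply this to the test that selects the $Z_j$ nearest to $\hat x$. The average risk is at least $\frac14(\delta/2)^2$. ∎

## 5 Convergence rates for extrapolated averaging

We begin with explicit weights. For integers $m,\mu\ge1$ with $(m+1)^d\mu\le\lambda$, let
$$\hat X_{m,\mu}=\sum_{j=1}^{m+1}(-1)^{j-1}\binom{m+1}j\,\bar X_{(j^d\mu)}.$$
For example, $\hat X_{1,\mu}=2\bar X_{(\mu)}-\bar X_{(2^d\mu)}$.

**Theorem 1.** *Let $f$ satisfy Assumption 1, and fix an integer $m\ge\beta$. Then*
$$\mathcal R_f(\hat X_{m,\mu})\le C\Big(\frac\mu\lambda\Big)^{\frac{2+2\beta}d}+\frac C\mu\Big(\frac\mu\lambda\Big)^{\frac2d}.$$
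*In particular, $\mu\asymp\lambda^{2\beta/(d+2\beta)}$ gives*
$$\mathcal R_f(\hat X_{m,\mu})\le C\lambda^{-\frac{2+2\beta}{d+2\beta}}.$$
*For $d\ge3$, this is the minimax rate on $\mathcal F_\beta$ among all parallel algorithms.*

*Proof.* The $(m+1)$st finite difference of a polynomial $Q$ of degree at most $m$ vanishes. That is,
$$\sum_{j=1}^{m+1}(-1)^{j-1}\binom{m+1}jQ(jy)=Q(0).$$
Apply this to the polynomial of Lemma 2, with $y=(\mu/\lambda)^{1/d}$. We get
$$\Big\|\sum_{j=1}^{m+1}(-1)^{j-1}\binom{m+1}j\,\bar x(j^d\mu/\lambda)-x^\star\Big\|\le C(\mu/\lambda)^{(1+\beta)/d}.$$
By Lemmas 1 and 2, each $\bar X_{(j^d\mu)}-\bar x(j^d\mu/\lambda)$ has $L^2$ norm at most $C\mu^{-1/2}(\mu/\lambda)^{1/d}$. Minkowski's inequality gives the first bound, and the stated $\mu$ balances its two terms.

The constants depend on $f$ only through the constants in Assumption 1 and (1), and through a lower bound on $r-\|x^\star\|$. They are therefore uniform on $\mathcal F_\beta$, where Proposition 3 gives the matching lower bound. ∎

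We now turn to the main result. Set
$$k_\lambda=\big\lfloor(\log\log\log\lambda)^{1/12}\big\rfloor.$$
For large $\lambda$, Lemma 4 applies with $k=k_\lambda$. Choose any solution $\gamma$ of (3), which is a linear programming problem, and define
$$\hat X_\lambda=\sum_{\mu\in\mathcal M}\gamma_\mu\bar X_{(\mu)}.$$
For the finitely many other values of $\lambda$, let $\hat X_\lambda=X_{(1)}$.

**Theorem 2.** *The weights of $\hat X_\lambda$ depend only on $\lambda$ and satisfy $\sum_i|w_i|\le2$. For every dimension $d$, every radius $r$ and every $f$ satisfying Assumption 2, there is a $\lambda_0$ such that*
$$\mathbb E\|\hat X_\lambda-x^\star\|^2\le400\,r^2\,\lambda^{-1+2/k_\lambda}=\lambda^{-1+o(1)}\qquad(\lambda\ge\lambda_0).$$

*Proof.* The claim on the weights follows from (3). Write $k=k_\lambda$, take $T$ and $N$ from Lemma 4, and take $a,\kappa,\Phi$ from Lemma 3. All estimates below hold once $\lambda$ is large enough in terms of $f$. In particular, we may assume $k\ge2a$.

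*Approximation of the centroid path.* Expand $\Phi(y_1,y_2,z)=\sum_{j\ge1}\Phi_j(y_1,y_2)z^j$. Cauchy's estimates give $\|\Phi_j\|\le C^j$ on a fixed bidisc. For complex $v$, put $t=Te^v$, interpret $\log t$ as $\log T+v$, and let
$$\ell_j(v)=t^{j\kappa}\,\Phi_j\Big(\frac1t,\frac{\log t}t\Big).$$
On the disc $|v|\le\frac12\log T$, we have $T^{1/2}\le|t|\le T^{3/2}$ and $|\log t|\le\frac32\log T$. So all the $\ell_j$ are holomorphic there, and
$$\|\ell_j\|\le\big(CT^{2|\kappa|}\big)^j\le e^{jT/(2a)}.$$
Let $p_j$ be the Taylor polynomial of $\ell_j$ of degree $N$ at $0$. For $0\le v\le\log2$, Cauchy's estimates on this disc give
$$\|\ell_j(v)-p_j(v)\|\le e^{jT/(2a)}\sum_{i>N}\Big(\frac2{\log T}\Big)^i\le e^{jT/(2a)}\Big(\frac2{\log T}\Big)^N.$$

For real $t\in[T,2T]$, Lemma 3 reads $\bar x(e^{-t})-x^\star=\sum_{j\ge1}e^{-jt/a}\ell_j(\log(t/T))$. Replace $\ell_j$ by $p_j$ for $j\le k^2$ and drop the other terms. Since $e^{-T/(2a)}\le\frac12$, summing the geometric series gives
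$$\Big\|\bar x(e^{-t})-x^\star-\sum_{j=1}^{k^2}e^{-jt/a}p_j\big(\log(t/T)\big)\Big\|\le\Big(\frac2{\log T}\Big)^N+e^{-k^2T/(2a)}. \tag{6}$$
The second term equals $\lambda^{-k/(2a)}\le1/\lambda$. For the first term,
$$N\log\frac{\log T}2\sim\frac{\log\lambda}{k^{11}}\,\log\log\log\lambda\ge k\log\lambda,$$
so it is also at most $1/\lambda$.

*Cancellation of the bias.* Every exponent $j/a$ in (6) belongs to $D$. Every $p_j(\log(t/T))$ is a polynomial of degree at most $N$ in $\log t$. Evaluate at $t=\log(\lambda/\mu)$ and sum against $\gamma_\mu$. By (3), all these terms cancel, and
$$\Big\|\sum_\mu\gamma_\mu\,\bar x(\mu/\lambda)-x^\star\Big\|\le\frac4\lambda.$$

*Sampling error.* Apply Lemma 1 with $A=2r$ and $\tau=0$. Every $\mu\in\mathcal M$ is at least $\lambda^{1-2/k}$, so Minkowski's inequality gives
$$\mathcal R_f(\hat X_\lambda)^{1/2}\le2\sqrt{88}\;r\,\lambda^{-1/2+1/k}+\frac4\lambda\le20\,r\,\lambda^{-1/2+1/k}.\qquad∎$$

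**Remark 4 (Comparison with [8]).** With $\beta=\alpha-2$, Theorem 1 and Remark 3 give the regret bound of [8] for $\Pi\hat X_{m,\mu}$. The risk bound no longer requires the leading term to be quadratic or the intermediate terms to vanish. For $d\ge3$, the exponent $1-\frac{d-2}{d+2\beta}$ increases strictly with $\beta$, so each derivative beyond the third improves the rate.

The gain cannot come from a better analysis of $\bar X_{(\mu)}$. On the two semialgebraic examples of Section 4.1, nonnegative weights are limited to $\lambda^{-4/(d+2)}$ and $\lambda^{-2/d}$. Theorem 2 gives regret $\lambda^{-1+o(1)}$ on both.

**Remark 5 (Comparison with the sphere function).** Theorem 2 extends the exponent obtained for the sphere in [7] to every function satisfying Assumption 2. By Proposition 2, no averaging strategy has a larger exponent for $d\ge3$, even on the sphere.

The theorem identifies this exponent and is not a prescription for practical budgets. The sequence $k_\lambda$ grows extremely slowly, and $\lambda_0$ depends on $f$ and $d$.

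## 6 Handling wider classes of problems

### 6.1 Increasing transformations

Our estimators use only ranks. Both risk bounds therefore hold for $G\circ f$, where $G$ is any strictly increasing function, possibly discontinuous. For example, Theorem 2 covers the infinitely flat objective $\exp(-1/f)$.

This invariance is also used in [8]. It leaves the sublevel sets unchanged, and under (Q) they are asymptotically ellipsoidal. Polyhedral or cusped sublevel sets therefore need the wider assumptions of Section 2.

### 6.2 Gaussian sampling

Sampling in a ball requires a known bound on $\|x^\star\|$. The authors of [8] suggest removing it by Gaussian sampling with density-dependent weights. The weights of Theorem 2 need no such correction.

**Corollary 1.** *Let the samples follow any nondegenerate Gaussian law. Let $f:\mathbb R^d\to[0,\infty)$ be continuous, vanish only at $x^\star$, and be subanalytic on a ball around $x^\star$. Suppose that $S_{h_0}$ is bounded for some $h_0>0$. Then*
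$$\mathbb E\|\hat X_\lambda-x^\star\|^2=O(\lambda^{-1+2/k_\lambda}).$$

*Proof.* Let $\nu$ now denote the Gaussian law. Its density is analytic, hence subanalytic on any closed ball. The proof of Lemma 3 applies with this density inserted in the two integrals.

Let $u_0=\nu(S_{h_0})>0$. Replace $X_i$ by $x^\star$ whenever $U_i>u_0$, keeping its rank. The modified samples are bounded, and $\bar x(u)$ is unchanged for $u\le u_0$. Apart from its stated hypothesis, Lemma 1 uses only that the pairs $(X_i,U_i)$ are i.i.d. with $U_i$ uniform. The proof of Theorem 2 therefore applies to the modified estimator.

The two estimators agree unless fewer than $\lambda^{1-1/k_\lambda}=o(\lambda)$ of the $U_i$ are at most $u_0$. By Hoeffding's inequality, this event has probability at most $e^{-c\lambda}$ for large $\lambda$. Since $\sum|w_i|\le2$,
$$\mathbb E\|\hat X_\lambda-x^\star\|^4\le16\lambda\,\mathbb E\|X-x^\star\|^4.$$
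By the Cauchy–Schwarz inequality, the contribution of that event to the risk is exponentially small. ∎

## 7 Conclusion

The dimension enters the exponent of $\mu$-best averaging because the centroid of a sublevel set drifts away from the minimizer. For subanalytic functions, one sequence of signed weights cancels this drift and gives risk $\lambda^{-1+o(1)}$. Under an expansion of finite order, explicit weights give a rate that is minimax among all parallel algorithms for $d\ge3$. The lower bounds also show that the rate of [8] is sharp under (Q), and that negative weights are necessary for the improvements.

### Further work

The smallest possible $o(1)$ in Theorem 2 is unknown. A data-driven choice of $m$ and $\mu$ in Theorem 1 would be useful, as would an experimental study at moderate budgets. It also remains open how fast a general rank-based parallel algorithm, not restricted to averaging, can converge on all subanalytic functions.
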